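\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\cO{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{On the Rate of Convergence of Maximum Approximate Likelihood Estimation
in Accelerated Failure Time Model for Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The main theorem of Guan (2019) asserts that the maximum approximate Bernstein
likelihood estimator in the accelerated failure time model converges at the rate
$(\log\log n)^\alpha/n$ in certain squared distances. That theorem has no proof,
because it is false. For uncensored, current status and Case 2 data alike, its
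hypotheses do not guarantee this rate for any estimator. The proposed estimator
misses the rate even when the baseline is uniform. Under some additional
conditions we give a short proof of the corrected rate
$n^{-1+1/(2\rho)}(\log n)^{3/2}$, where $\rho$ is the approximation exponent of
the baseline density. For uncensored data this power of $n$ cannot be improved.

\medskip
\noindent\textbf{Key Words and Phrases:} Accelerated Failure Time Model;
Bernstein Polynomial; Counterexample; Hellinger Distance; Interval Censoring;
Rate of Convergence.

\section{Introduction}
A working model for an unknown density has to grow with the sample size if its
bias is to disappear. Each direction in which the model can follow the noise
adds about $1/n$ to the squared error of the fit. The rate of convergence
therefore depends on the number of such directions, which may be much smaller
than the number of parameters.

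\citet{Guan2019} takes a Bernstein polynomial of degree $m$ as the working model
for the baseline density in the accelerated failure time (AFT) model. Suppose
that its relative approximation error is $\cO(m^{-\rho/2})$ and that
$m=Cn^{1/\rho}$. The main result of that paper, its Theorem 4, states that the
maximum likelihood estimator then satisfies
\begin{equation}\label{claim}
\sum_{k=0}^2\rho_kD_k^2(\hat{\bm\gamma},\hat{\bm p})
=\cO\{(\log\log n)^\alpha/n\}\quad\text{almost surely, for every }\alpha>1.
\end{equation}
Here $\rho_k$ is the limiting proportion of observations of censoring type $k$,
and the $D_k^2$ are distances of chi-squared type, recalled in
Section~\ref{sec:asymp}.

We cannot give a simpler proof of (\ref{claim}), since (\ref{claim}) is false.
Theorems~\ref{thm:any} and~\ref{thm:unif} give two disproofs.
Theorems~\ref{thm:hell} and~\ref{thm:D} prove a corrected statement for the same
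estimator and the same distances. The reason behind both the failure and the
correction is that the model has about $\sqrt m$ effective directions. The proof
of the corrected rate treats the three censoring types together. It uses one
polynomial approximation and Markov's inequality, and needs no expansion of the
loglikelihood and no empirical process theory.

The closest earlier works are \citet{Ghosal2001}, \citet{Kruijer2008} and
\citet{Rousseau2010}, all on density estimation without covariates or censoring.
The first two obtain rates for Bernstein mixtures. The third obtains posterior
rates for another family of beta mixtures, and its Corollary~2.1 already has the
square-root trade-off found here. Our tools are also borrowed. Bounding root
likelihood ratios over brackets is the method of \citet{Wong1995}, which we use
at a single scale as in \citet{Zhang2009}. The estimate of Chebyshev coefficients
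on an ellipse is Bernstein's \citep[Chapter~8]{Trefethen2019}, and
\citet{Zhang2026} applies it to mixture likelihoods. \citet{Vinayak2019} meet the
same scale $\sqrt{m\log n}$ when they expand Chebyshev polynomials in the
Bernstein basis. Our first lower bound uses the hypercube of
\citet{Assouad1983}, randomized at all scales so as to produce a single bad
distribution, in the manner of \citet{Antos1998} and \citet{Antos2000}. We know
of no earlier disproof or correction of (\ref{claim}). All references to
\citet{Guan2019} are to the version of November 2019.

\section{Methodology}
The covariate $\bm X\in\mathbb R^d$ has distribution $H$ with support
$\mathcal X$. Given $\bm X=\bm x$, the event time $T$ has density
$e^{-\bm\gamma_0^\T\bm x}f_0(te^{-\bm\gamma_0^\T\bm x})$, where
$\bm\gamma_0\in\mathbb G\subset\mathbb R^d$. Write $S_0$ for the survival
function of $f_0$.

The working model lives on an interval $[0,\tau_n]$. We keep $\tau_n$ fixed, as
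\citet{Guan2019} prescribes when the support is known, and rescale time so that
$\tau_n=1$. Let
\[
f_m(t;\bm p)=\sum_{j=0}^mp_j\beta_{mj}(t),\qquad
\beta_{mj}(t)=(m+1)\binom mjt^j(1-t)^{m-j},\qquad 0\le t\le1,
\]
and $f_m(t;\bm p)=0$ for $t>1$. For $\bm p$ in the probability simplex
$\mathbb S_m$ this is a density, and on $[0,1]$
\begin{equation}\label{crude}
0\le f_m\le m+1,\qquad |f_m'|\le m(m+1).
\end{equation}
Under $\bm\theta=(\bm\gamma,\bm p)\in\mathbb G\times\mathbb S_m$ the conditional
density of $T$ is $e^{-\bm\gamma^\T\bm x}f_m(te^{-\bm\gamma^\T\bm x};\bm p)$.

A Case 0 observation is $(\bm X,T)$. In Case 1 there is one examination time
$U_1$, and in Case 2 there are two, $U_1<U_2$. These times are independent of $T$
given $\bm X$. They cut $(0,\infty)$ into two or three \emph{cells}, and we
observe $\bm X$, the times and the cell containing $T$. The observations
$\bm Z_1,\bm Z_2,\ldots$ are independent and their cases are fixed in advance.
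Of the first $n$, a number $n_k$ are of Case $k$, and $n_k/n\to\rho_k$.

Let $\mu_0$ be the product of $H$ and Lebesgue measure. For $k=1,2$, let $\mu_k$
be the product of the law of the covariate and examination times with counting
measure on the cells. A Case $k$ observation has a probability density with
respect to $\mu_k$, denoted by $q_0$ under the true model and by $q_{\bm\theta}$
under the working model. Put
\[
\ell(\bm\gamma_0,f_0)=\sum_{i=1}^n\log q_0(\bm Z_i),\qquad
\ell_m(\bm\theta)=\sum_{i=1}^n\log q_{\bm\theta}(\bm Z_i).
\]
The maximum approximate Bernstein likelihood estimator (MABLE)
$\hat{\bm\theta}=(\hat{\bm\gamma},\hat{\bm p})$ is any measurable maximizer of
$\ell_m$.

The following proposition bounds the effective dimension of the model. Let
$\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and put
\[
K=\Big\lceil\sqrt{2m\log\{2m(m+1)n\}}\,\Big\rceil .
\]

\begin{prop}\label{prop:cheb}
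For $m,n\ge1$ and $\bm p\in\mathbb S_m$ there is a polynomial
$Q_{\bm p}(t)=\sum_{j=0}^Kc_j\mathcal T_j(2t-1)$ with $|c_j|\le2(m+1)$ such that
$|f_m(t;\bm p)-Q_{\bm p}(t)|\le1/n$ on $[0,1]$.
\end{prop}

\section{Asymptotic Results}\label{sec:asymp}
With $\tau_n=1$, the hypotheses under which (\ref{claim}) is asserted are as
follows. Condition $k$ is required when Case $k$ observations occur.

\begin{description}
\item[(A.1)] $\mathcal X$ is compact and $\E(\bm X\bm X^\T)$ is positive
definite.
\item[(A.2)] $f_0>0$ on $[0,1]$, and for some $\rho>0$ there are nonnegative
vectors $\bm p_0=\bm p_0(m)$, with sum $1-S_0(1)$, such that
\[
\sup_{0\le t\le1}|f_m(t;\bm p_0)/f_0(t)-1|=\cO(m^{-\rho/2}).
\]
\item[Condition 0.] $S_0(1)=0$, and $|f_0(\lambda t)/f_0(t)-1|\le C_0|1-\lambda|$
whenever $\lambda>0$ and $t,\lambda t\in[0,1]$.
\item[Conditions 1 and 2.] The examination times lie in an interval
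$[\tau_l,\tau_u]\subset(0,1)$.
\end{description}
By (A.2) for one large $m$, the density $f_0$ is within a factor $2$ of a
positive polynomial. So it lies between two positive constants on $[0,1]$.

Write $\bm\eta=\bm\gamma-\bm\gamma_0$. The distances in (\ref{claim}) are
\begin{gather*}
D_0^2(\bm\theta)=\E(\bm\eta^\T\bm X)^2+\chi_0^2(\bm\theta),\qquad
\chi_0^2(\bm\theta)=\E\int_0^1
\frac{\{f_m(te^{-\bm\eta^\T\bm X};\bm p)-f_0(t)\}^2}{f_0(t)}\,dt,\\
D_k^2(\bm\theta)=\int\frac{(q_{\bm\theta}-q_0)^2}{q_0}\,d\mu_k,\qquad k=1,2.
\end{gather*}
Summing over the cells turns the last line into formulas (14) and (15) of
\citet{Guan2019}.

\begin{rem}
We have repaired two slips in the source. Its vector $\bm W$, used to define
$D_2$, has $\bm\gamma$ inside $S_0$ where its proof requires $\bm\gamma_0$. Its
Condition~0 omits the restriction that $\lambda t$ lie in the support, without
which the condition fails at $t=1$, even for its truncated Weibull example. The
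current status counterexample below involves neither repair.
\end{rem}

Both counterexamples use the following design.
\begin{description}
\item[Design E.] The scalar $X$ equals $0$ or $1$ with probability $1/2$ each,
$\gamma_0=0$, $\mathbb G=[0,1]$, and $f_0$ has support $[0,1]$. The time $U_1$ is
uniform on $[1/4,1/2]$ and independent of $(X,T)$, and $U_2=U_1+1/4$.
\end{description}
This design satisfies (A.1) and Conditions 1 and 2. The source also asks that
$\tau_n$ and the observed times multiplied by $e^{-\gamma X}$ not exceed the
largest possible event time $\tau$. This holds because $\tau=1$ and
$\gamma X\ge0$.

\begin{theorem}\label{thm:any}
Let $\rho>1$ and $k\in\{0,1,2\}$, and let all observations be of Case $k$ in
Design E. Put $s=\rho$ if $k=0$ and $s=\rho+1$ otherwise. Let
$\tilde{\bm\theta}_n=(\tilde\gamma,\tilde{\bm p})$ be any sequence of estimators,
of arbitrary degrees. Then there is a density $f_0$, not depending on $n$, which
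satisfies (A.2) with exponent $\rho$ and Condition 0, and for which
\[
\liminf_{n\to\infty}\,n^{2s/(2s+1)}D_k^2(\tilde{\bm\theta}_n)>0
\quad\text{almost surely.}
\]
\end{theorem}

Assumption (A.2) remains true when $\rho$ is decreased. Hence
Theorem~\ref{thm:any} refutes (\ref{claim}) for every $\rho>0$ and every
censoring type. Using a local maximizer or another choice of degree does not
help. For the MABLE itself there is an explicit counterexample.

\begin{theorem}\label{thm:unif}
Let the data be uncensored in Design E with $f_0=1$ on $[0,1]$, so that
Condition 0 holds and (A.2) holds for every $\rho$. If $\rho>1/2$ and
$m\asymp n^{1/\rho}$, then for some $c>0$ and all large $n$,
\[
\P\big\{D_0^2(\hat{\bm\theta})\ge c\,n^{-1+1/(2\rho)}(\log n)^{-1/2}\big\}
\ge1/32 .
\]
\end{theorem}

\begin{rem}
The argument given for (\ref{claim}) applies the law of the iterated logarithm
at one fixed $\bm\theta$. It then uses the resulting bound simultaneously on a
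whole sphere, in a model whose dimension grows with $n$. This step fails. The
proof of Theorem~\ref{thm:unif} exhibits a direction, chosen from the data, in
which the loglikelihood gains a multiple of $\sqrt m$.
\end{rem}

For the corrected theorem we add one assumption, which Design E also satisfies.
\begin{description}
\item[(A.3)] $\mathbb G$ is bounded and $\bm0\in\mathcal X$. If censored
observations occur, then
$\kappa=\max_{\bm x\in\mathcal X}\tau_ue^{-\bm\gamma_0^\T\bm x}<1$.
\end{description}
The bound on $\kappa$ keeps the rescaled examination times in the interval on
which (A.2) controls $f_0$. Both it and $\bm0\in\mathcal X$ hold if the baseline
covariate minimizes $\bm\gamma_0^\T\bm x$ over $\mathcal X$. Define
\[
h_k^2(\bm\theta)=\int(\sqrt{q_{\bm\theta}}-\sqrt{q_0})^2\,d\mu_k,\qquad
r_n=m^{-\rho}+\frac{m^{1/2}(\log n)^{3/2}}{n}.
\]

\begin{theorem}\label{thm:hell}
Assume (A.1)--(A.3) and Conditions 0--2. Let the nonrandom degree $m$ satisfy
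$m\to\infty$ and $\log m=\cO(\log n)$. Then
$\sum_{k=0}^2\rho_kh_k^2(\hat{\bm\theta})=\cO(r_n)$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:D}
Under the hypotheses of Theorem~\ref{thm:hell},
\begin{equation}\label{correct}
\sum_{k=0}^2\rho_kD_k^2(\hat{\bm\theta})=\cO(r_n)\quad\text{almost surely}
\end{equation}
in each of the following situations:
\begin{enumerate}
\item[(a)] $\rho_0>0$ and $r_nm\log n=\cO(1)$;
\item[(b)] $\rho_0=0$, and either $\rho_2=0$ or $U_2-U_1$ is bounded away from
zero.
\end{enumerate}
Without (a) or (b), (\ref{correct}) holds with $mr_n$ in place of $r_n$. Whenever
$\rho_0>0$, we also have $\|\hat{\bm\gamma}-\bm\gamma_0\|=\cO(r_n)$ almost
surely.
\end{theorem}

\begin{rem}
For the degree $m\asymp n^{1/\rho}$ of (\ref{claim}) we have
$r_n\asymp n^{-1+1/(2\rho)}(\log n)^{3/2}$, and the growth condition in (a) means
$\rho>3/2$. Theorem~\ref{thm:unif} shows that for uncensored data
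(\ref{correct}) is then sharp up to a factor $(\log n)^2$. For the smaller degree
$m\asymp n^{2/(2\rho+1)}$ we have
$r_n\asymp n^{-2\rho/(2\rho+1)}(\log n)^{3/2}$, and the growth condition means
$\rho>1$. By Theorem~\ref{thm:any}, no estimator improves this power of $n$ for
uncensored data.
\end{rem}

\begin{rem}
The part of (\ref{claim}) that concerns the regression coefficients survives
under (A.3). If $\rho_0>0$, $\rho>1$ and $m\asymp n^{1/\rho}$, then
$\|\hat{\bm\gamma}-\bm\gamma_0\|^2=o(1/n)$ almost surely. This fast rate comes
from the jump of $f_0$ at $1$, which (A.2) and Condition 0 force.
\end{rem}

\section{Concluding Remarks}
The MABLE does not have the almost parametric rate (\ref{claim}), although the
exponent in (\ref{correct}) tends to $-1$ as $\rho$ grows. The corrected theorem
is narrower than the original assertion in that it requires a fixed truncation
point, (A.3), and (a) or (b). We have not determined whether these requirements
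can be removed. For purely censored data the exponents in
Theorems~\ref{thm:any} and~\ref{thm:D} differ, and we do not claim that either
is exact.

\section{Appendix}
The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$
or $\bm\theta$. We quote three classical inequalities.
\begin{itemize}
\item Hoeffding: if $B$ is binomial$(r,1/2)$, then $\P(B\le r/4)\le e^{-r/8}$.
\item Paley--Zygmund: if $0<\E V^4<\infty$, then
$\P(V^2\ge\E V^2/4)\ge\frac9{16}(\E V^2)^2/\E V^4$.
\item A.~A.~Markov: a polynomial $Q$ of degree at most $K$ satisfies
$\max_{[0,1]}|Q'|\le2K^2\max_{[0,1]}|Q|$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:cheb}}
\begin{proof}
Expand the polynomial $f_m(t;\bm p)$ as $\sum_{j=0}^mc_j\mathcal T_j(2t-1)$. For
complex $w\ne0$ put $t=(w+1)^2/(4w)$. Then $1-t=-(w-1)^2/(4w)$ and
$\mathcal T_j(2t-1)=(w^j+w^{-j})/2$. On the circle $|w|=e^u$ we have
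$|t|+|1-t|=\cosh u$, so
\[
|f_m(t;\bm p)|\le(m+1)(|t|+|1-t|)^m\le(m+1)e^{mu^2/2}.
\]
Cauchy's estimate for the coefficient of $w^j$, with $u=j/m$, gives
$|c_j|\le2(m+1)e^{-j^2/(2m)}$. Since $|\mathcal T_j|\le1$ on $[-1,1]$, the terms
with $j>K$ contribute at most $2m(m+1)e^{-K^2/(2m)}\le1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
We first construct perturbations that lie in the Bernstein model. For
$\bm\xi\in[-1,1]^N$ define
\[
g_{\bm\xi}(t)=\frac{\xi_i\sin^2(\pi Nt)}{\pi N},\qquad
t\in I_i=\Big[\frac{i-1}N,\frac iN\Big],\quad i=1,\ldots,N.
\]
Let $M=(400N)^2$ and $G_{\bm\xi}(t)=\E g_{\bm\xi}(B/M)$, where $B$ is
binomial$(M,t)$. This is the Bernstein polynomial of $g_{\bm\xi}$, and it is
linear in $\bm\xi$.

\begin{lemma}\label{lem:bump}
We have $G_{\bm\xi}(0)=G_{\bm\xi}(1)=0$, and on $[0,1]$
\begin{gather*}
|G_{\bm\xi}|\le1/(\pi N),\qquad|G_{\bm\xi}'|\le1,\qquad|G_{\bm\xi}''|\le2\pi N,\\
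|G_{\bm\xi}^{(\nu)}-g_{\bm\xi}^{(\nu)}|\le N^{\nu-1}/48,\qquad\nu=0,1.
\end{gather*}
For every $m\ge M$ we can write
$G_{\bm\xi}'=(m+1)^{-1}\sum_{j=0}^ma_j\beta_{mj}$ with $|a_j|\le1$.
\end{lemma}

\begin{proof}
Drop the subscript. The values at $0$ and $1$ and the bound on $|G|$ are
immediate. The derivative $g'=\xi_i\sin(2\pi Nt)$ is continuous, bounded by $1$
and $2\pi N$-Lipschitz. The Bernstein coefficients of $G'$ and $G''$ are $M$ times
the first differences and $M(M-1)$ times the second differences of $g$, with step
$1/M$. They are therefore bounded by $1$ and $2\pi N$, respectively. Raising the
degree replaces coefficients by convex combinations of them, which gives the last
assertion.

Also $G'(t)=\E g'\{(B'+V)/M\}$, where $B'$ is binomial$(M-1,t)$ and $V$ is an
independent uniform variable on $[0,1]$. Both $B/M$ and $(B'+V)/M$ have mean
squared distance at most $1/M$ from $t$. Hence $|G-g|\le1/(400N)$ and
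$|G'-g'|\le2\pi/400<1/48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Step 1: the density.} For $j\ge2$ let $N_j=2^j$, and let the vectors
$\bm\xi_j$ be independent and uniform on $\{-1,1\}^{N_j}$. On $[0,1]$ put
\[
F(t)=t+\sum_{j\ge2}N_j^{-\rho}G_{\bm\xi_j}(t),\qquad f_0=F'.
\]
Because $\rho>1$, we have $\sum N_j^{-\rho}<1/2$ and $\sum N_j^{1-\rho}<\infty$.
By Lemma~\ref{lem:bump}, $f_0$ is a Lipschitz density with values in
$[1/2,3/2]$, so Condition 0 holds. Keeping only the terms with $(400N_j)^2\le m$
gives a density $f_m(\cdot;\bm p_0)$ with $\bm p_0\in\mathbb S_m$. The omitted
terms are uniformly $\cO(m^{-\rho/2})$. Thus (A.2) holds for every choice of the
signs.

\emph{Step 2: the loss.} If $k=0$, let $\nu=1$ and
$v_n=f_m(\cdot;\tilde{\bm p})$. Otherwise let $\nu=0$ and let $v_n$ be the
distribution function of $f_m(\cdot;\tilde{\bm p})$. In both cases
$s=\rho+1-\nu$. Let $\|\cdot\|$ be the norm of $L^2[1/4,1/2]$. Retaining in
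$D_k^2$ only the contribution of $X=0$, and for $k\ge1$ only the first cell, we
get
\begin{equation}\label{loss}
D_k^2(\tilde{\bm\theta}_n)\ge\|v_n-F^{(\nu)}\|^2/3 .
\end{equation}
Take the least $j\ge2$ for which $N=N_j$ satisfies $24nN^{-2s}\le N/64$. Then
$N\asymp n^{1/(2s+1)}$. We shall bound the probability of
\[
A_n=\{\|v_n-F^{(\nu)}\|<N^{-s}/48\}.
\]

\emph{Step 3: removing one scale.} Condition on all $\bm\xi_l$ with $l\ne j$.
Write $g=g_{\bm\xi_j}$, $G=G_{\bm\xi_j}$ and $F_*=F-N^{-\rho}G$. Let $\P$ be the
joint law of $\bm\xi_j$ and the first $n$ observations. Let $\P_*$ be their law
when the observations are generated from $F_*$, independently of $\bm\xi_j$. The
function $w=N^\rho(v_n-F_*^{(\nu)})$ depends only on the observations. On $A_n$,
Lemma~\ref{lem:bump} gives $\|w-g^{(\nu)}\|<N^{\nu-1}/24$.

The integral of $(g^{(\nu)})^2$ over $I_i$ is $1/(2N)$ if $\nu=1$ and
$3/(8\pi^2N^3)$ if $\nu=0$. In either case it exceeds $N^{2\nu-3}/36$. By the
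parallelogram law, for each of the $N/4$ intervals $I_i\subset[1/4,1/2]$ we can
select a sign, depending only on $w$, for which
$\int_{I_i}(w-g^{(\nu)})^2\ge N^{2\nu-3}/36$. On $A_n$ fewer than $N/16$ of these
intervals carry the selected sign. Under $\P_*$ their number is
binomial$(N/4,1/2)$, so $\P_*(A_n)\le e^{-N/32}$ by Hoeffding's inequality.

\emph{Step 4: restoring the scale.} Let $q_*$ be the density of one observation
under $F_*$, and note that $F_*'\ge1/2$. If $k=0$, then
$\int(q_0-q_*)^2/q_*\,d\mu_k\le2N^{-2s}$. If $k\ge1$, there are at most three
cells, and each has $q_*\ge1/8$ and $|q_0-q_*|\le N^{-s}$. The integral is then
at most $24N^{-2s}$. By independence,
\[
\E_*(d\P/d\P_*)^2\le(1+24N^{-2s})^n\le e^{N/64}.
\]
The Cauchy--Schwarz inequality now gives
$\P(A_n)\le(e^{-N/32}e^{N/64})^{1/2}=e^{-N/128}$.

This bound holds also unconditionally, and it is summable in $n$. By the
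Borel--Cantelli lemma and Fubini's theorem, for almost every choice of the signs,
almost surely only finitely many $A_n$ occur. Fix such a choice and apply
(\ref{loss}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}
\begin{proof}
\emph{Step 1: the maximum likelihood is large.} Let
$N=\lfloor\sqrt m/400\rfloor$, so that $1\le N\le n/4$ for large $n$. Let
$\phi_i=G'_{\bm e_i}$, where $\bm e_i$ is the $i$th unit vector of
$\mathbb R^N$. By Lemma~\ref{lem:bump}, $\int_0^1\phi_i=0$, $|\phi_i|\le1$ and
\[
\int_{I_i}\phi_i^2\ge(2^{-1/2}-1/48)^2/N\ge1/(4N).
\]
Hence $V_i=\sum_{l=1}^n\phi_i(T_l)$ has mean zero and variance
$\sigma_i^2\ge n/(4N)\ge1$, and
$\E V_i^4\le3\sigma_i^4+\sigma_i^2\le4\sigma_i^4$. By the Paley--Zygmund
inequality, $|V_i|\ge\frac14\sqrt{n/N}$ with probability at least $1/8$. The
proportion of indices $i$ for which this happens has mean at least $1/8$, so it
is at least $1/16$ with probability at least $1/16$. On that event
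$\sum_i|V_i|\ge\sqrt{nN}/64$.

Take $\xi_i=\mathrm{sign}(V_i)$ and $a=\sqrt{N/n}/128$. By Lemma~\ref{lem:bump},
the density $1+aG_{\bm\xi}'$ belongs to the model of degree $m$. Use it with
$\gamma=0$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, on the same event
\begin{equation}\label{large}
\ell_m(\hat{\bm\theta})\ge a\sum_i|V_i|-na^2\ge2^{-14}N .
\end{equation}

\emph{Step 2: a large likelihood forces a large distance.} Let $\mathcal V$ be
the space of functions on $\{0,1\}\times[0,1]$ that are polynomials of degree at
most $K$ in the second variable. Give it the norm $\|v\|_2^2=\E v(X,T)^2$, and
choose an orthonormal basis $\psi_1,\ldots,\psi_{2K+2}$. Put
\[
\Lambda^2=\sum_{r=1}^{2K+2}\Big[\sum_{l=1}^n\{\psi_r(\bm Z_l)-\E\psi_r\}\Big]^2 .
\]
Then $\E\Lambda^2\le2n(K+1)$, so $\Lambda^2\le64n(K+1)$ with probability at least
$31/32$.

Consider any $\bm\theta$. Because $\gamma x\ge0$, Proposition~\ref{prop:cheb}
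shows that $q_{\bm\theta}-1$ is uniformly within $1/n$ of some $v\in\mathcal V$.
From
\[
q_{\bm\theta}(x,t)-1=e^{-\gamma x}\{f_m(te^{-\gamma x};\bm p)-1\}
+(e^{-\gamma x}-1)
\]
we get $\|v\|_2\le2D_0(\bm\theta)+1/n$. Now use $\log u\le u-1$, the bound
$\E q_{\bm\theta}(X,T)\le1$, and the Cauchy--Schwarz inequality:
\[
\ell_m(\bm\theta)\le\sum_{l=1}^n\{q_{\bm\theta}(\bm Z_l)-\E q_{\bm\theta}\}
\le\Lambda\|v\|_2+2\le\Lambda\{2D_0(\bm\theta)+1/n\}+2 .
\]
This holds for all $\bm\theta$ at once. Combine it with (\ref{large}), and note
that $N\to\infty$ and $K\asymp\sqrt{m\log n}=o(n)$. For large $n$, with
probability at least $1/16-1/32$,
\[
D_0^2(\hat{\bm\theta})\ge\frac{cN^2}{nK}\asymp\frac1n\sqrt{\frac m{\log n}} .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hell}}
\begin{proof}
\emph{Step 1: finitely many envelopes.} Let $\delta=1/\{n(m+1)^2\}$. Use a grid
to partition $\mathbb G\times\mathbb S_m$ into $J$ classes with two properties.
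Within a class, $\bm\gamma^\T\bm x$ varies by at most $\delta$ for each
$\bm x\in\mathcal X$, and each coefficient $c_j$ of $Q_{\bm p}$ varies by at most
$1/\{n(K+1)\}$. Since $\mathbb G$ and $\mathcal X$ are bounded and
$|c_j|\le2(m+1)$, we can take $\log J=\cO(K\log n)$. By
Proposition~\ref{prop:cheb}, $f_m(t;\bm p)$ varies by at most $3/n$ within a
class.

Fix a member $(\bm\gamma',\bm p')$ of a class. Under any $\bm\theta$ in that
class, the conditional density of $Te^{-\bm\gamma'^\T\bm x}$ is
$\lambda f_m(\lambda t;\bm p)$, with $|\log\lambda|\le\delta$. By (\ref{crude})
it is at most
\[
\{f_m(t;\bm p')+5/n\}\,1_{[0,1]}(t)+2(m+1)\,1_{(1,1+2\delta]}(t),
\]
a function with integral at most $1+7/n$. Transform this function back to the
scale of $T$ and, for censored data, integrate it over the cells. We obtain an
envelope $\bar q$ such that $\bar q\ge q_{\bm\theta}$ throughout the class and
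$\int\bar q\,d\mu_k\le1+7/n$.

\emph{Step 2: an upper bound for the likelihood.} Put
$\bar h_k^2=\int(\sqrt{\bar q}-\sqrt{q_0})^2d\mu_k$. Since
$(\sqrt{\bar q}-\sqrt{q_{\bm\theta}})^2\le\bar q-q_{\bm\theta}$, we have
$h_k^2(\bm\theta)\le2\bar h_k^2+14/n$ in the class. Also
$\int\sqrt{\bar qq_0}\,d\mu_k\le1+(7/n-\bar h_k^2)/2$, so by independence
\[
\E\prod_{i=1}^n\Big\{\frac{\bar q(\bm Z_i)}{q_0(\bm Z_i)}\Big\}^{1/2}
\le\exp\Big(\frac72-\frac12\sum_kn_k\bar h_k^2\Big).
\]
Apply Markov's inequality to each of the $J$ envelopes. With probability at least
$1-n^{-2}$, for all $\bm\theta$ at once,
\begin{equation}\label{upper}
\ell_m(\bm\theta)-\ell(\bm\gamma_0,f_0)
\le14+2\log(Jn^2)-\frac12\sum_kn_kh_k^2(\bm\theta).
\end{equation}

\emph{Step 3: a lower bound at one point.} Add $S_0(1)$ to the last coordinate of
$\bm p_0$ to get $\bm p_*\in\mathbb S_m$, and let
$\bm\theta_*=(\bm\gamma_0,\bm p_*)$. We claim that
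$|q_{\bm\theta_*}-q_0|\le\varepsilon q_0$ with $\varepsilon=\cO(m^{-\rho/2})$.
If $S_0(1)=0$, this follows at once from (A.2). Otherwise all observations are
censored, by Condition 0. After rescaling, every cell but the last lies in
$[0,\kappa]$. There the added density is at most $(m+1)\kappa^m$, so (A.2) gives
the claim for those cells. The error in the last cell is at most the sum of the
other errors, and its true probability is at least $S_0(\kappa)>0$. This proves
the claim.

Once $\varepsilon\le1/2$, integration over the common support gives
\[
\E\frac{q_0(\bm Z_i)}{q_{\bm\theta_*}(\bm Z_i)}
=1+\int\frac{(q_0-q_{\bm\theta_*})^2}{q_{\bm\theta_*}}\,d\mu_k
\le1+2\varepsilon^2 .
\]
By Markov's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{lower}
\ell(\bm\gamma_0,f_0)-\ell_m(\bm\theta_*)\le2n\varepsilon^2+2\log n .
\end{equation}

By the Borel--Cantelli lemma, almost surely (\ref{upper}) and (\ref{lower}) hold
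for all large $n$. Since $\ell_m(\hat{\bm\theta})\ge\ell_m(\bm\theta_*)$, they
give
\[
\sum_kn_kh_k^2(\hat{\bm\theta})=\cO(nm^{-\rho}+K\log n)=\cO(nr_n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}
\begin{proof}
We compare $D_k$ with $h_k$ for an arbitrary $\bm\theta$. Put
$L=\max_tf_m(t;\bm p)$, so that $1\le L\le m+1$. Where $q_0>0$,
\begin{equation}\label{ratio}
\frac{(q_{\bm\theta}-q_0)^2}{q_0}
\le2\Big(1+\frac{q_{\bm\theta}}{q_0}\Big)(\sqrt{q_{\bm\theta}}-\sqrt{q_0})^2 .
\end{equation}

\emph{Censored observations.} In the first and last cells $q_0\ge c$, because
$\tau_l>0$ and $\kappa<1$. In the middle cell of Case 2, $q_0\ge c(u_2-u_1)$ and
$q_{\bm\theta}\le\min\{1,CL(u_2-u_1)\}$. Thus (\ref{ratio}) gives
$D_1^2\le Ch_1^2$ and $D_2^2\le CLh_2^2$. If $U_2-U_1$ is bounded away from zero,
it gives $D_2^2\le Ch_2^2$. Together with Theorem~\ref{thm:hell} and $L\le m+1$,
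this proves the assertions for $\rho_0=0$. From now on let $\rho_0>0$.

\emph{The regression coefficients.} The true conditional density of
$Te^{-\bm\gamma^\T\bm x}$ is
$\varphi_{\bm x}(t)=e^{\bm\eta^\T\bm x}f_0(te^{\bm\eta^\T\bm x})$. It lies
between two positive constants on $[0,e^{-\bm\eta^\T\bm x}]$ and vanishes
elsewhere. A change of variable gives
\begin{equation}\label{resid}
h_0^2=\E\int_0^\infty\big\{\sqrt{f_m(t;\bm p)}-\sqrt{\varphi_{\bm X}(t)}\big\}^2dt .
\end{equation}
Let $\bm X'$ be an independent copy of $\bm X$. Apply the triangle inequality,
and then integrate only between the right endpoints of the two supports:
\[
4h_0^2\ge\E\int(\sqrt{\varphi_{\bm X}}-\sqrt{\varphi_{\bm X'}})^2dt
\ge c\,\E\big|e^{-\bm\eta^\T\bm X}-e^{-\bm\eta^\T\bm X'}\big|
\ge c'\,\E|\bm\eta^\T(\bm X-\bm X')| .
\]
If the last expectation is zero, then $\bm\eta^\T\bm x$ is constant on
$\mathcal X$. The constant is zero because $\bm0\in\mathcal X$, and then
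$\bm\eta=\bm0$ by (A.1). That expectation is therefore a norm of $\bm\eta$, and
$\|\bm\eta\|\le Ch_0^2$. By Theorem~\ref{thm:hell},
$\|\hat{\bm\gamma}-\bm\gamma_0\|=\cO(r_n)$ almost surely.

\emph{Uncensored observations.} Here $q_{\bm\theta}/q_0\le CL$ where $q_0>0$, and
$\chi_0^2=\E(e^{\bm\eta^\T\bm X}q_{\bm\theta}/q_0-1)^2$. Since $\bm\eta$ is
bounded, $\|\bm\eta\|^2\le Ch_0^2$, and (\ref{ratio}) yields
\[
D_0^2\le C\,\E(q_{\bm\theta}/q_0-1)^2+C\|\bm\eta\|^2\le CLh_0^2 .
\]
Altogether $\sum_k\rho_kD_k^2\le CL\sum_k\rho_kh_k^2$. As $L\le m+1$,
Theorem~\ref{thm:hell} gives the rate $mr_n$.

\emph{Bounding $L$ in situation (a).} Let $n\ge8$. We have $|Q_{\bm p}|\le2L$ on
$[0,1]$, so $|Q_{\bm p}'|\le4K^2L$ by A.~A.~Markov's inequality. Take a
subinterval of $[0,1]$ of length $1/(16K^2)$ that contains a maximum point of
$f_m$. On it $f_m\ge L-L/4-2/n\ge L/2$. Let $C_1$ be a common upper bound for the
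densities $\varphi_{\bm x}$. If $L\ge8C_1$, the integrand in (\ref{resid}) is at
least $L/8$ on this interval. Hence in all cases
\[
L\le8C_1+128K^2h_0^2 .
\]
At $\hat{\bm\theta}$ the right side is almost surely
$\cO(1+r_nm\log n)=\cO(1)$, and (\ref{correct}) follows.
\end{proof}

\end{document}
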